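# A note on how many examples it takes to improve efficiently on support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ have norm at most $A$ in the space of a kernel with $K(x,x)\le 1$, and let its values on the data be bounded by a constant. For every odd $d\ge3$ we give a polynomial time machine whose expected error is at most half the soft margin loss of a prescribed odd polynomial of degree $d$ in $f$, plus any fixed $\epsilon$. It uses $O(A^d\log A)$ examples, for every kernel and every distribution. The standard guarantee, obtained with a polynomial kernel, needs order $A^{2d}$ examples.

Assuming the usual hardness conjecture for planted constraint satisfaction problems, the exponent $d$ is optimal. Under the same conjecture, and for bounded $f$, we determine the least error that efficient learners can guarantee from $A^s$ examples near any margin distribution with a finite third moment, for $2<s<3$ and for $3<s<4$. In the first range it is the bound of the Support Vector Machine (SVM). In the second it is the cubic analogue of that bound.

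## 1 Introduction

Many functions of the margin distribution bound the error of a kernel classifier. Evgeniou and Pontil [12] proved such bounds for all the losses $(1-yf(x))_+^\sigma$. For $0<\sigma\le1$ and fixed accuracy, about $A^2$ examples suffice. They asked about other monotone losses, and whether the slack variables or some other geometric quantities are what controls generalization.

We study these questions for machines that run in polynomial time. We show that the range of $f$ on the data is such a quantity: when it is bounded, the exponent in the sample size of polynomial kernel methods can be halved. We also show, under a hardness conjecture, that with $A^s$ examples and $2<s<3$ no efficient learner can guarantee more than the soft margin bound.

We use the following notation:

- Examples $(x_i,y_i)$, with $y_i\in\{-1,1\}$, are drawn independently from an unknown distribution $P$.
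- $\mathcal H$ is the Reproducing Kernel Hilbert Space of a kernel $K$ with $K(x,x)\le1$. For data of radius $R$, replace $A$ by $RA$ throughout.
- For $0<B\le A$, $\mathcal F_{A,B}$ is the set of $f\in\mathcal H$ with $\|f\|_K\le A$ and $|f(x)|\le B$ almost surely. The second condition is automatic when $B=A$.
- The *margin distribution* of $f$ is the law of $yf(x)$.
- A learner may return any classifier, possibly randomized. Its *error* is the probability of misclassifying a new example, averaged also over the training set. Its running time includes one prediction. Kernel evaluations and arithmetic operations have unit cost in our upper bounds.
- $W_r$ is the Wasserstein distance of order $r$ on the real line. The integral of a continuous function of growth $O(1+|t|^r)$ is continuous for $W_r$.
- $\circ$ is the entrywise product, and $\varepsilon_i,\varepsilon_i'$ are independent uniform signs.

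For a probability measure $\mu$ with a finite moment of odd order $d$, put

$$L_d(\mu)=\frac12\inf\Big\{\int(1-p(t))_+\,d\mu(t):\ p\text{ an odd polynomial of degree}\le d\Big\}.\tag{1}$$

Thus $L_1$ is half the soft margin loss at the best scaling of $f$. This is the error that the SVM guarantees when its output is compared with a random threshold [19]. We compare these numbers with the following one.

**Definition 1.1** *Fix $r\ge3$, and let $\mu$ have a finite moment of order $r$. A level $e$ is attainable at $\mu$ with exponent $s$ if there is $\eta>0$ with the following property. For every fixed $B$, some learner that is given $A$, uses at most $A^s$ examples, and runs in time polynomial in $A$ and the size of an example, has error at most $e+o(1)$ as $A\to\infty$. This must hold uniformly over all kernels and distributions for which some $f\in\mathcal F_{A,B}$ has margin distribution within $W_r$ distance $\eta$ of $\mu$. We write $\mathcal E_s(\mu)$ for the infimum of the attainable levels.*

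The order $r$ may be as large as the moments of $\mu$ allow. Our lower bounds therefore do not rely on heavy tails.

The lower bounds use planted constraint satisfaction problems. A distribution $Q$ on $\{-1,1\}^k$ is *$h$-wise uniform* if any $h$ of its coordinates are independent uniform signs. Draw a secret $\xi\in\{-1,1\}^n$ uniformly. A *planted constraint* consists of a uniform $k$-tuple of distinct indices $(i_1,\dots,i_k)$ and the signs $\sigma_l=z_l\xi_{i_l}$, where $z\sim Q$. In a *null constraint* the signs are uniform and independent of the indices.

**Assumption $\mathrm{PC}_h$** ($h\ge2$). *For every fixed $h$-wise uniform $Q$ of full support and every $\delta>0$, no randomized polynomial time algorithm distinguishes $n^{(h+1)/2-\delta}$ planted constraints from as many null constraints with constant advantage for all large $n$.*

This is the usual conjectured threshold. It agrees with the known algorithms [2, 13], and it is supported by lower bounds for statistical algorithms [13] and for the sum-of-squares hierarchy [20]. Full support supplies the noise that defeats Gaussian elimination.

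The upper bounds are unconditional. They use the following consequence of Lieb's concavity theorem.

**Theorem 1.1 (Tropp [26, Corollary 3.3])** *If $Y$ is a fixed symmetric matrix and $X$ is a bounded random symmetric matrix, then*

$$\mathbb E\operatorname{tr}\exp(Y+X)\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X).$$

## 2 Main results

Our first result describes a machine for every odd polynomial. A parameter $\ell$ trades time for examples, and $\ell=1$ gives polynomial time.

**Theorem 2.1** *Let $p(t)=\sum_{j\text{ odd}}c_jt^j$ be a polynomial, $0<B\le A$, $m$ even, and $\ell$ an integer with $1\le\ell\le(A/B)^2$. There is a learner that uses $m$ examples and whose error, for every kernel with $K(x,x)\le1$ and every distribution, is at most*

$$\frac12\inf_{f\in\mathcal F_{A,B}}\mathbb E\big(1-p(yf(x))\big)_+ +\frac{2|c_1|A}{\sqrt m}+46\sum_{j\ge3}|c_j|\sqrt{\frac{(AB)^j\log(2m+1)}{m\sqrt\ell}}+\frac1m.\tag{2}$$

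*Its running time is $m^{O(\ell)}$ times a polynomial in the degree of $p$ and the description lengths of $p$, $A$ and $B$.*

**Proof**

For $\mathcal C\subset\mathbb R^m$ write $\operatorname{Rad}(\mathcal C)=\mathbb E\sup_{g\in\mathcal C}\sum_i\varepsilon_ig_i$. Given arbitrary points $x_1,\dots,x_m$, we construct tractable convex sets $\mathcal C_j$ that contain the vectors $(f(x_i)^j)_i$. We then bound $\operatorname{Rad}(\mathcal C_j)$ and minimize the soft margin loss over these sets.

*The convex sets.* Let $\Gamma_k$ be the Gram matrix of the kernel $K^k$ on the points. For $j=1$ take $\mathcal C_1=\{\Gamma_1^{1/2}\omega:\|\omega\|\le A\}$. It contains the value vector of every $f$ with $\|f\|_K\le A$, and

$$\operatorname{Rad}(\mathcal C_1)\le A\sqrt{\operatorname{tr}\Gamma_1}\le A\sqrt m.\tag{3}$$

For $k\ge1$ put

$$N_k=(A/B)^{2k},\qquad G_k=2m\,\Gamma_k\Big(\Gamma_k+\frac m{N_k}I\Big)^{-1}.$$

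Then $0\preceq G_k\preceq2mI$ and $G_k\preceq2N_k\Gamma_k$.

Suppose that $\|f\|_K\le A$ and $|f(x_i)|\le B$ for all $i$. The function $(f/B)^k$ has squared norm at most $N_k$ in the space of $K^k$. Its value vector is therefore $\Gamma_k^{1/2}\omega$ for some $\omega$ with $\|\omega\|^2\le N_k$. This vector equals $G_k^{1/2}\omega'$, where $\omega'=(2m)^{-1/2}(\Gamma_k+\frac m{N_k}I)^{1/2}\omega$, and

$$\|\omega'\|^2=\frac1{2m}\Big(\sum_i(f(x_i)/B)^{2k}+\frac m{N_k}\|\omega\|^2\Big)\le1.\tag{4}$$

Now fix $j=2k+1\ge3$. Write $G=G_1$, $H=G_k$, $n=N_1$ and $N=N_k$, so that

$$G,H\preceq2mI,\qquad G_{ii}\le2n,\qquad H_{ii}\le2N,\qquad\ell\le n\le N.\tag{5}$$

Let $\alpha_i,\beta_i\in\mathbb R^{m+1}$ be the rows of $G^{1/2}$ and $H^{1/2}$, each with a zero appended. For variables $u,v\in\mathbb R^{m+1}$ put $a_i=\langle\alpha_i,u\rangle$ and $b_i=\langle\beta_i,v\rangle$.

Call a linear functional $\tilde{\mathbb E}$ on the polynomials in $(u,v)$ of degree at most $4\ell+4$ *feasible* if $\tilde{\mathbb E}1=1$ and

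$$\tilde{\mathbb E}[q^2]\ge0,\qquad\tilde{\mathbb E}[(1-b_i^2)q^2]\ge0,\qquad\tilde{\mathbb E}[(\|u\|^2-1)q]=\tilde{\mathbb E}[(\|v\|^2-1)q]=0\tag{6}$$

for every $i$ and every polynomial $q$ for which the expression is defined. Set

$$\mathcal C_j=\big\{\big(B^j\,\tilde{\mathbb E}[a_ib_i^2]\big)_{i\le m}:\ \tilde{\mathbb E}\text{ feasible}\big\}.$$

For $f$ as above, (4) gives unit vectors $u,v$ with $a_i=f(x_i)/B$ and $b_i=(f(x_i)/B)^k$; the last coordinates make up the norms. Evaluation at this pair is feasible. Hence $(f(x_i)^j)_i\in\mathcal C_j$.

*Their Rademacher averages.* We apply the following form of the matrix Khintchine inequality twice. Its variance is measured only against the matrices over which we optimize.

**Lemma 2.2** *Let $X_1,\dots,X_m$ be symmetric $D\times D$ matrices, and let $\mathcal R$ be a set of positive semidefinite matrices of trace one. If $\sum_i\operatorname{tr}(\rho X_i^2)\le S$ for all $\rho\in\mathcal R$, then*

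$$\mathbb E\sup_{\rho\in\mathcal R}\sum_i\varepsilon_i\operatorname{tr}(\rho X_i)\le\sqrt{2S\log D}.$$

To prove it, let $\lambda>0$ and $M=\lambda\sum_i\varepsilon_iX_i-\frac{\lambda^2}2\sum_iX_i^2$. Since $\log\cosh(\lambda X_i)\preceq\lambda^2X_i^2/2$, applying Theorem 1.1 to one sign at a time gives $\mathbb E\operatorname{tr}e^M\le D$. By Jensen's inequality, $\mathbb E\lambda_{\max}(M)\le\log D$. For each $\rho\in\mathcal R$,

$$\sum_i\varepsilon_i\operatorname{tr}(\rho X_i)\le\lambda_{\max}(M)/\lambda+\lambda S/2.$$

Optimizing $\lambda$ proves the lemma.

**Lemma 2.3** *Put $\Lambda=\log(2m+1)$. For any points $x_1,\dots,x_m$ and any odd $j\ge3$,*

$$\operatorname{Rad}(\mathcal C_j)\le23\sqrt{\Lambda m(AB)^j/\sqrt\ell}.$$

For the proof define, with suprema over the feasible functionals,

$$Z(\varepsilon)=\sup\sum_{i,l}\varepsilon_i\varepsilon_lG_{il}\,\tilde{\mathbb E}[b_i^2b_l^2],\qquad Y(\varepsilon)=\sup\sum_{i,l}\varepsilon_i\varepsilon_lG_{il}H_{il}\,\tilde{\mathbb E}[b_ib_l].$$

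The first condition in (6) gives the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$. Therefore

$$\sum_i\varepsilon_i\tilde{\mathbb E}[a_ib_i^2]=\tilde{\mathbb E}\Big\langle u,\sum_i\varepsilon_ib_i^2\alpha_i\Big\rangle\le\sqrt{Z(\varepsilon)}.\tag{7}$$

We first bound $Y$, and then bound $Z$ in terms of $Y$ and itself.

*Step 1.* By (5) and the Schur product theorem, $G\circ H$ is positive semidefinite, its diagonal entries are at most $4nN$, and

$$G\circ H\preceq2m\,(G\circ I)\preceq4mn\,I.\tag{8}$$

Let $\gamma_i\in\mathbb R^m$ be the rows of $(G\circ H)^{1/2}$. For a feasible functional put $V=(\tilde{\mathbb E}[vv^T])^{1/2}$. Then $\|V\|_F=1$ and $\|V\beta_i\|^2=\tilde{\mathbb E}[b_i^2]\le1$.

The sum defining $Y$ equals $\|\sum_i\varepsilon_i(V\beta_i)\gamma_i^T\|_F^2$. Consequently

$$\sqrt{Y(\varepsilon)}=\sup_V\ \sup_{\|W\|_F=1}\ \sum_i\varepsilon_i\langle V\beta_i,W\gamma_i\rangle,$$

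where $W$ has size $(m+1)\times m$. Consider the matrices of order $2m+1$

$$\rho=\tfrac12[V\ \ W]^T[V\ \ W],\qquad X_i=\begin{pmatrix}0&\beta_i\gamma_i^T\\ \gamma_i\beta_i^T&0\end{pmatrix}.$$

We have $\operatorname{tr}\rho=1$ and $\operatorname{tr}(\rho X_i)=\langle V\beta_i,W\gamma_i\rangle$. By (8), $\sum_i\|W\gamma_i\|^2\le4mn$. Thus

$$\sum_i\operatorname{tr}(\rho X_i^2)=\frac12\sum_i\big(\|\gamma_i\|^2\|V\beta_i\|^2+\|\beta_i\|^2\|W\gamma_i\|^2\big)\le\frac12(4mnN+8mnN).$$

Lemma 2.2 gives

$$\mathbb E\sqrt Y\le\sqrt{12\Lambda mnN}.\tag{9}$$

*Step 2.* By (6), $\tilde{\mathbb E}[b_i^4]\le\tilde{\mathbb E}[b_i^2]\le1$. The terms of $Z$ with $i=l$ therefore add up to at most $2mn$.

We decouple the other terms. For any matrix $(w_{il})$, the sum $\sum_{i\ne l}\varepsilon_i\varepsilon_lw_{il}$ is four times the average of $\sum_{i\in J,\,l\notin J}\varepsilon_i\varepsilon_lw_{il}$ over all subsets $J$ of indices. For fixed $J$ we may replace $\varepsilon_l$ by $\varepsilon_l'$ for $l\notin J$ without changing the joint law. The resulting sum is a conditional expectation of $\sum_{i,l}\varepsilon_i\varepsilon_l'w_{il}$. Jensen's inequality then yields

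$$\mathbb EZ\le2mn+4\,\mathbb E\sup\sum_i\varepsilon_i\,\tilde{\mathbb E}\big[(v^TP_iv)(v^TQ_iv)\big],\tag{10}$$

where $P_i=\beta_i\beta_i^T$ and $Q_i=\sum_l\varepsilon_l'G_{il}P_l$.

*Step 3.* Fix $\varepsilon'$. For a symmetric matrix $X$ of order $m+1$, let $\bar X$ be the operator on $(\mathbb R^{m+1})^{\otimes\ell}$ that averages the actions of $X$ on the $\ell$ factors. Modulo the relation $\|v\|^2=1$,

$$\langle v^{\otimes\ell},\bar Xv^{\otimes\ell}\rangle=v^TXv,\qquad\|\bar Xv^{\otimes\ell}\|^2=\frac1\ell\|Xv\|^2+\Big(1-\frac1\ell\Big)(v^TXv)^2.\tag{11}$$

This time take $X_i=\bar P_i\otimes\bar Q_i$ and $\rho=\tilde{\mathbb E}[(vv^T)^{\otimes2\ell}]$. The matrix $\rho$ is positive semidefinite with trace one, and its order $D$ satisfies $\log D\le2\ell\Lambda$. The sum in (10) is $\sum_i\varepsilon_i\operatorname{tr}(\rho X_i)$.

By (11),

$$\operatorname{tr}(\rho X_i^2)=\tilde{\mathbb E}\Big[\Big(\frac{H_{ii}}\ell b_i^2+\Big(1-\frac1\ell\Big)b_i^4\Big)\Big(\frac1\ell\|Q_iv\|^2+\Big(1-\frac1\ell\Big)(v^TQ_iv)^2\Big)\Big].$$

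The second factor is a sum of squares. By (6), replacing $b_i^2$ and $b_i^4$ by $1$ in the first factor can only increase the value. Since $H_{ii}/\ell+1\le3N/\ell$,

$$\operatorname{tr}(\rho X_i^2)\le\frac{3N}\ell\,\tilde{\mathbb E}\Big[\frac1\ell\|Q_iv\|^2+(v^TQ_iv)^2\Big].$$

We now sum over $i$. The inequalities $G^2\preceq2mG$ and $G^2\circ H\preceq2m\,(G\circ H)$ give

$$\sum_i\tilde{\mathbb E}\|Q_iv\|^2=\sum_{l,l'}\varepsilon_l'\varepsilon_{l'}'(G^2)_{ll'}H_{ll'}\,\tilde{\mathbb E}[b_lb_{l'}]\le2m\,Y(\varepsilon'),$$

$$\sum_i\tilde{\mathbb E}(v^TQ_iv)^2=\sum_{l,l'}\varepsilon_l'\varepsilon_{l'}'(G^2)_{ll'}\,\tilde{\mathbb E}[b_l^2b_{l'}^2]\le2m\,Z(\varepsilon').$$

By Lemma 2.2, the expectation over $\varepsilon$ of the supremum in (10) is at most

$$\sqrt{24\Lambda mN\big(Y(\varepsilon')/\ell+Z(\varepsilon')\big)}.$$

*Step 4.* Put $z=\mathbb EZ$, which is finite because the feasible set is bounded. Averaging over $\varepsilon'$ and using (9),

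$$z\le2mn+4\sqrt{24\Lambda mN}\Big(\sqrt{12\Lambda mnN/\ell}+\sqrt z\Big)\le2mn+68\Lambda mN\sqrt{n/\ell}+192\Lambda mN+\frac z2.$$

As $\ell\le n\le N$ and $\Lambda\ge1$, this gives $z\le524\,\Lambda mN\sqrt{n/\ell}$. Finally $N\sqrt n=(A/B)^j$, and (7) gives $\operatorname{Rad}(\mathcal C_j)\le B^j\sqrt z$. This proves Lemma 2.3.

*The learner.* To classify a point $x$, choose a uniform position $i_0>m/2$ and replace $x_{i_0}$ by $x$. Form $\mathcal C=\sum_jc_j\mathcal C_j$ on the resulting points. Find $\hat g\in\mathcal C$ that minimizes, to within $1/m$,

$$\frac2m\sum_{i\le m/2}(1-y_ig_i)_+.\tag{12}$$

Return the sign of $\hat g_{i_0}-\zeta$, where $\zeta$ is uniform on $[-1,1]$.

Problem (12) is a semidefinite program with $m^{O(\ell)}$ variables for each $j$. The sphere constraints bound all the variables $\tilde{\mathbb E}[\text{monomial}]$ by $1$. A relative interior point is obtained by averaging over all unit $u$ and over the unit $v$ within distance $(8N)^{-1/2}$ of the last basis vector. The ellipsoid method therefore solves the program in the stated time.

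Put $\phi(t)=\min\{1,\frac12(1-t)_+\}$. Given $\hat g$, the probability of a mistake is $\phi(y\hat g_{i_0})$. After the replacement, the $m$ examples with their true labels are independent, have law $P$, and are independent of $i_0$. So the error equals

$$\mathbb E\,\frac2m\sum_{i>m/2}\phi(y_i\hat g_i).$$

Permuting the points only permutes the coordinates of $\mathcal C$. We may therefore swap examples $i$ and $i+m/2$ independently at random. It follows that the error exceeds $\mathbb E\frac2m\sum_{i\le m/2}\phi(y_i\hat g_i)$ by at most

$$\frac2m\,\mathbb E\sup_{g\in\mathcal C}\sum_{i\le m/2}\varepsilon_i\big(\phi(y_{i+m/2}\,g_{i+m/2})-\phi(y_ig_i)\big)\le\frac2m\,\mathbb E\operatorname{Rad}(\mathcal C).$$

Here we applied the contraction principle [22] to each half, with Lipschitz constant $\frac12$, and used the fact that deleting coordinates does not increase $\operatorname{Rad}$.

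For any fixed $f\in\mathcal F_{A,B}$, the vector $(p(f(x_i)))_i$ lies in $\mathcal C$ almost surely. Also $y\,p(f(x))=p(yf(x))$, because $p$ is odd. Hence

$$\mathbb E\,\frac2m\sum_{i\le m/2}\phi(y_i\hat g_i)\le\frac12\mathbb E\big(1-p(yf(x))\big)_++\frac1m.$$

Since $\operatorname{Rad}(\mathcal C)=\sum_j|c_j|\operatorname{Rad}(\mathcal C_j)$, inequality (3) and Lemma 2.3 give (2). $\square$

If $|f(x)|\le B$ fails with probability $\delta$, the last step loses at most $m\delta$. For a fixed margin distribution with all moments finite we can thus take $B=m^{o(1)}$, and $A^{d+o(1)}$ examples suffice for degree $d\ge3$.

We next show that a part of the margin distribution with Gaussian low moments is of no use to an efficient learner with few examples.

**Theorem 2.4** *Assume $\mathrm{PC}_h$, let $r\ge\max(3,h)$, and let $\mu$ have a finite moment of order $r$. Suppose that $\mu\ge\theta\nu$, where $\nu$ is a probability measure whose first $h$ moments are those of $\mathcal N(0,\kappa^2)$ for some $\kappa\ge0$. Then $\mathcal E_s(\mu)\ge\theta/2$ for every $s<h+1$.*

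**Proof**

We first find $h$-wise uniform distributions $Q$ of full support under which the law of $\kappa k^{-1/2}\sum_lz_l$ is arbitrarily close to $\nu$ in $W_r$. If $\kappa=0$, the uniform distribution will do. Otherwise we rescale and assume $\kappa=1$ for this construction.

Let $k$ run through the perfect squares, and let $\pi_k$ be the law of $k^{-1/2}\sum_lz_l$ for uniform $z$. Obtain $\nu_k$ from $\nu$ by rounding to the nearest atom of $\pi_k$. Then $\nu_k\to\nu$ and $\pi_k\to\mathcal N(0,1)$ in $W_r$.

Fix $0<\tau<1$. Let $\psi_k$ be the function that is a polynomial of degree at most $h$ on $[-1,1]$, vanishes elsewhere, and satisfies

$$\tau\int t^i\psi_k\,d\pi_k=(1-\tau)\int t^i\,d(\pi_k-\nu_k),\qquad i=0,\dots,h.$$

The matrix of this linear system converges to the moment matrix of the Gaussian measure restricted to $[-1,1]$, which is nonsingular. The right-hand sides tend to zero. So $\psi_k$ exists for large $k$, and $\|\psi_k\|_\infty\to0$.

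For large $k$, the measure

$$\lambda_k=(1-\tau)\nu_k+\tau(1+\psi_k)\pi_k$$

is therefore a probability measure with the same support and the same first $h$ moments as $\pi_k$. It is as close to $\nu$ as we wish if we take $\tau$ small and then $k$ large.

Under $Q$, draw $k^{-1/2}\sum_lz_l$ from $\lambda_k$, and then draw $z$ uniformly given its sum. Given the sum, the expectation of a product of $i$ distinct coordinates is a polynomial of degree at most $i$ in the sum. For $1\le i\le h$ this product thus has the same mean as under the uniform distribution, namely zero. So $Q$ is $h$-wise uniform.

Now suppose that a level $e<\theta/2$ is attainable, with radius $\eta$. Decreasing $\theta$ slightly, we may assume that it is a dyadic rational in $(0,1)$. Write $\mu=\theta\nu+(1-\theta)\nu'$. Choose $Q$ as above, within distance $\eta$ of $\nu$. Choose a finitely supported $\nu''$ with dyadic atoms and weights and $W_r(\nu',\nu'')\le\eta$. Let $B$ be a positive integer that bounds $\kappa\sqrt k$ and the absolute values of these atoms.

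We use the linear kernel on the unit ball of $\mathbb R^{n+1}$, with basis $\mathbf e_0,\dots,\mathbf e_n$. To produce an example, draw a uniform label $y$ and do the following:

- With probability $\theta$, take a new constraint and set $x=y\,k^{-1/2}\sum_l\sigma_l\mathbf e_{i_l}$.
- Otherwise, draw $T\sim\nu''$ and set $x=y\,(T/B)\,\mathbf e_0$.

In the planted case let $f(x)=\langle(B,\kappa\xi),x\rangle$ and $A=B\lceil\sqrt{n+1}\rceil$. The margin of $f$ is $\kappa k^{-1/2}\sum_lz_l$ on examples of the first kind, and $T$ on those of the second kind. Thus $f\in\mathcal F_{A,B}$, and its margin distribution is within $\eta$ of $\mu$.

Train the learner and test it on one new example of the first kind. This takes polynomial time and $O(n^{s/2})$ constraints. In the planted case the probability of a mistake is at most $e/\theta+o(1)$, and $e/\theta<\frac12$. In the null case the test label is independent of the test point and of the training set, so the probability is exactly $\frac12$. Since $s<h+1$, this contradicts $\mathrm{PC}_h$. $\square$

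The two theorems together give the first two steps of the learning curve for every margin distribution. They also show that the exponent in Theorem 2.1 is optimal in every degree.

**Theorem 2.5** *Let $r\ge3$ be the order in Definition 1.1, and let $\mu$ have a finite moment of order $r$.*

1. *For every odd $d\le r$ and every $s>\max(2,d)$, we have $\mathcal E_s(\mu)\le L_d(\mu)$.*
2. *Assuming $\mathrm{PC}_2$, we have $\mathcal E_s(\mu)=L_1(\mu)$ for $2<s<3$.*
3. *Assuming $\mathrm{PC}_3$, we have $\mathcal E_s(\mu)=L_3(\mu)$ for $3<s<4$.*
4. *Let $d$ be odd with $3\le d\le r$, and assume $\mathrm{PC}_{d-1}$. There is a finitely supported $\mu_d$ with $\mathcal E_s(\mu_d)=\frac12$ for $s<d$ and $\mathcal E_s(\mu_d)=0$ for $s>d$.*

**Proof**

For part 1, choose a nearly optimal $p$ in (1). The integral of $(1-p)_+$ is continuous for $W_r$, so it stays nearly optimal on a small neighborhood of $\mu$. Apply Theorem 2.1 with $\ell=1$ and with $m$ the largest even integer not exceeding $A^s$. For fixed $B$, all terms of (2) after the first tend to zero.

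For parts 2 and 3, write

$$\int(1-p)_+\,d\mu=\max_{0\le w\le1}\int w\,(1-p)\,d\mu.$$

The functions $w$ form a convex, weak-\* compact subset of $L^\infty(\mu)$, and the last integral is affine and continuous in each argument. By the minimax theorem,

$$2L_d(\mu)=\max\Big\{\int w\,d\mu:\ 0\le w\le1,\ \int t^jw\,d\mu=0\text{ for all odd }j\le d\Big\}.\tag{13}$$

Let $w$ be a maximizer and $\theta=2L_d(\mu)$. If $\theta=0$, part 1 suffices. Otherwise put $\nu=w\mu/\theta$, and let $\kappa^2$ be its second moment. Then $\nu$ shares its first two moments with $\mathcal N(0,\kappa^2)$ when $d=1$, and its first three when $d=3$. Theorem 2.4 gives the lower bounds that match part 1.

For part 4 let $D=(d+1)/2$. Let $J$ be the symmetric tridiagonal matrix of order $D$ with off-diagonal entries $\sqrt1,\dots,\sqrt{D-1}$ and diagonal $(0,\dots,0,1)$. Let $\mu_d$ be its spectral measure at the first basis vector.

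Apart from its last diagonal entry, $J$ is a corner of the Jacobi matrix of the standard Gaussian measure. A closed walk of length at most $2D-2$ from the first index neither uses that entry nor leaves the corner. So the first $d-1$ moments of $\mu_d$ are Gaussian. Theorem 2.4 gives $\mathcal E_s(\mu_d)\ge\frac12$ for $s<d$, and a coin toss attains this level.

The atoms of $\mu_d$ are the $D$ zeros of $\mathrm{He}_D-\mathrm{He}_{D-1}$, where $\mathrm{He}_i$ is the monic Hermite polynomial. These two polynomials have opposite parities and no common zero. Hence the atoms are nonzero and have distinct squares. By interpolation in $t^2$, some odd polynomial of degree at most $2D-1=d$ equals $1$ at all of them. Thus $L_d(\mu_d)=0$, and part 1 applies. $\square$

The step at $s=3$ is strict except in a degenerate case. Suppose that $\mu$ has nonnegative mean. The only maximizer in (13) for $d=1$ is then the largest lower tail of $\mu$ whose first moment is zero. Indeed, among the parts of $\mu$ with a given mass, the lower tail is the unique one with the least first moment. So $L_3(\mu)<L_1(\mu)$ unless the third moment of this tail also vanishes.

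Finally, we identify the losses whose bounds can be met efficiently with $A^s$ examples, $2<s<3$.

**Corollary 2.6** *Assume $\mathrm{PC}_2$ and let $2<s<3$. Let $V\ge0$ be continuous and of polynomial growth. The following are equivalent.*

- *Some polynomial time learner with $A^s$ examples has error at most $\inf_{\|f\|_K\le A}\mathbb EV(yf(x))+o(1)$ as $A\to\infty$, uniformly over kernels and distributions.*
- *There is a real $\lambda$ such that $V(t)\ge\frac12(1-\lambda t)_+$ for all $t$.*

**Proof**

If such a $\lambda$ exists, use Theorem 2.1 with $p(t)=\lambda t$ and $B=A$.

If none exists, the convex envelope of $V$ is less than $\frac12$ at zero, since otherwise its supporting line at zero would provide $\lambda$. Hence some finitely supported $\mu$ of mean zero has $\int V\,d\mu<\frac12$. Take $r\ge3$ at least as large as the order of growth of $V$. By continuity for $W_r$, the first statement would give $\mathcal E_s(\mu)<\frac12$. This contradicts Theorem 2.4 with $h=2$ and $\theta=1$. $\square$

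Among the losses $(1-t)_+^\sigma$ of [12], those with $\sigma\ge1$ satisfy the condition. For $0<\sigma<1$, no constant multiple of the loss does.

## 3 Discussion

The statistical side of margin theory is now known quite precisely. Larsen and Schalburg [21] gave a tight uniform bound in terms of the fraction of training points below a given margin, and Hanneke and Kontorovich [15] gave a sharp bound for the realizable SVM.

For efficient methods, the soft margin loss is essentially optimal among convex losses [4], and nearly optimal among kernel and generalized linear methods [10]. Daniely [8] ruled out a constant approximation ratio for all efficient learners, under an assumption on random XOR formulas. These three results compare with the fraction of margin violations in the worst case. Parts 2 and 3 of Theorem 2.5 instead give an exact value at each margin distribution. The quantity $2L_1$ is, up to the sign of $f$, the buffered probability of misclassification, whose relation to the SVM is studied in [23].

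The closest earlier guarantee is that of Shalev-Shwartz, Shamir and Sridharan [24] and of Birnbaum and Shalev-Shwartz [5]. The idea of competing with $p(f)$ is theirs. In our notation, an SVM with the kernel $\sum_j|c_j|A^jK^j$ satisfies (2) with a remainder of order

$$\sum_j|c_j|\sqrt{A^{2j}/m}.\tag{14}$$

For $j\ge3$, Theorem 2.1 replaces $A^{2j}$ by $(AB)^j\log m$. We know of no earlier polynomial time bound with this exponent for arbitrary distributions. Constraining the range of $f$ on the data was proposed, for statistical reasons, by Shivaswamy and Jebara [25].

The exponent was known for special distributions, where $A^2$ plays the role of the dimension $n$. About $n^{j/2}$ examples suffice for Gaussian single-index models [7], for tensor completion from uniformly sampled entries [3], and for refuting XOR formulas with arbitrary supports and random signs [1, 14, 18]. Hazan, Kale and Shalev-Shwartz [17] treated matrix entries in an arbitrary order, using an online relative of Lemma 2.2.

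Several steps of our proof come from this literature. Barak and Moitra [3] used the Rademacher average of a sum-of-squares relaxation. Inequality (7) is the usual treatment of odd degree [6], and the tensor power in Step 3 follows [16, 27]. For odd degree, the arguments of [1, 14, 18] decompose a hypergraph into regular pieces, an operation with no evident meaning for arbitrary vectors in a Hilbert space. We avoid it by letting the variance in Step 3 depend on the signs $\varepsilon'$, and bounding that variance by the second random process $Y$. Inequality (8), which holds for every sample, takes the place of regularity.

In the lower bound, the encoding of constraints as sparse examples is due to Daniely, Linial and Shalev-Shwartz [9]. Hiding a distribution behind Gaussian low moments is the method of [11]. Identity (13) is what makes these two ideas meet the upper bound exactly.

To illustrate the results, let $0<\delta<\frac12$, and suppose the margin is $1$ with probability $1-\delta$ and $1-1/\delta$ with probability $\delta$. For $0<\sigma<1$ the loss $(1-t)_+^\sigma$ has mean $\delta^{1-\sigma}$. For small $\delta$, the corresponding machine of [12] therefore has small error after about $A^2$ examples, if computation is free. Here $L_1=\frac12$ and $L_3=0$. Under $\mathrm{PC}_2$, no efficient learner with $A^s$ examples, $s<3$, can guarantee a constant advantage over guessing near this distribution. With $O(A^3\log A)$ examples the error can be made arbitrarily small.

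Between these sample sizes, Theorem 2.1 reaches $L_3$ from $A^s$ examples in time $\exp(A^{6-2s+o(1)})$. This matches the lower bound of [20] on the sum-of-squares degree for the underlying constraint problems.

Our results have limits. The lower bounds are conditional. They concern neighborhoods of $\mu$, and the constant $B$ of the hard instance depends on the neighborhood. The upper bound holds in expectation, and the classifier solves a semidefinite program at each prediction, so we make no claim of practicality. Finally, for $s>4$ we have only the two bounds of Theorem 2.4 and part 1 of Theorem 2.5, which need not agree. From that point on, the fourth moments of the inputs can reveal $f$ without any labels. Determining $\mathcal E_s(\mu)$ in this range remains open.
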